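\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{alg}{Mechanism}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}

\title{A Short Proof for Position Auctions with a Capacity Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a position auction with a capacity constraint, ads of different sizes compete for ranked positions and for a limited amount of space. Batziou, Birmpas, Chionas and Krysta gave a universally truthful mechanism for this problem whose approximation ratio for social welfare is exactly $4$. Their model has single-parameter agents, public sizes, and public click-through rates that depend only on the position and decrease strictly.

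We give a short, self-contained proof of their theorem, for the same model, mechanism and tie-breaking. The hard part is monotonicity. We prove it by deleting a bidder together with her position. The space used by the other agents then increases both with time and with the index of the deleted position, and this lets us compare any two bids directly. Our welfare bound is also sharper: after a change of the mixing probabilities, the ratio is exactly $3$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Position auctions \cite{EOS,Varian} describe the sale of advertising slots on a page. Each advertiser has a value per click, each position has a click-through rate (CTR), and welfare is maximized by listing the advertisers in order of value. Sorting no longer suffices when the ads have different sizes and must share a fixed capacity. The problem then contains knapsack, so one turns to approximation algorithms. Such an algorithm can be made truthful only if it is monotone, meaning that a higher bid never earns a worse position.

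Batziou, Birmpas, Chionas and Krysta \cite{BBCK} found a monotone greedy rule for this setting. It inserts agent-position pairs in order of value per unit of size, lets valuable agents push others down the page, and halts at the first insertion that overflows. Their main theorem \cite[Theorem~3]{BBCK} concerns the mechanism that runs this rule with probability $\frac34$ and otherwise serves only the highest bidder. It states that the mechanism is universally truthful, that it is a $4$-approximation, and that the factor $4$ is tight.

Most of their proof is devoted to monotonicity. A higher bid can prolong the run, and the additional insertions might push the bidder down. To rule this out, they raise the bid continuously and break its effect into swaps of tied neighbors in two orderings. This requires an analysis of the rule under arbitrary tie-breaking, and one kind of swap splits into six cases. In total the argument uses seven lemmas. It is natural to ask:
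\begin{quote}
\emph{Is there a direct way to compare the runs of the greedy rule at two arbitrary bids?}
\end{quote}

\subsection{Contributions}

We give such a comparison, and with it a short proof of the whole theorem. The model is that of \cite[Section~5]{BBCK}: only the values are private, and the CTRs are common to all agents and strictly decreasing. The only result that the proof quotes is Myerson's lemma.

\begin{itemize}
\item In Section~\ref{sec:mono}, we prove monotonicity. Let $F(t,p)$ be the space in use at time $t$ if a given agent is held at position $p$. This quantity does not depend on her bid, and a single lemma shows that it is non-decreasing in both arguments. If the run ends at time $T$ by overflow, and she holds a position $r$ other than the last, then
\[
F(T,r)\le W<F(T+1,r+1),
\]
where $W$ is the capacity. By the first inequality, the run at a higher bid lasts at least as long. By the second, no position worse than $r$ is feasible for her at any later time.

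\item In Section~\ref{sec:apx}, we prove the approximation guarantee and its tightness. One inequality, summed over an optimal allocation, bounds the optimum by twice the greedy welfare plus the value of the best single pair. The corresponding bound in \cite{BBCK} has three times the greedy welfare. We thus recover the tight factor $4$, and obtain a tight factor $3$ when the greedy rule is run with probability $\frac23$.
\end{itemize}

\subsection{Related work}

\paragraph{Sponsored Search Auctions.}
The closest work is \cite{BBCK}, and we know of no other proof of its main theorem. Several ingredients below come from that paper: the mechanism, the description of its state by a set of eligible pairs (Definition~5 there), the fact that an evicted agent is no larger than the entering one (Lemma~5), the device of making one agent eligible everywhere (Lemma~6), the charging of a pair to its agent or its position (Lemma~10), and the tight example. We prove what we use. The new step is to compare sizes for eligibility sets that need not occur in any run, and to apply this comparison after deleting an agent and a position. It replaces the entire swap analysis.

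Cavallo et al.~\cite{CKSW} studied ads of different sizes with position effects through local search. Aggarwal et al.~\cite{ABMMP} gave a truthful $3$-approximation for rich ads, in a model where advertisers compete for space but not for positions. Our welfare bound has the same form as theirs, and leads to the same probabilities $\frac23$ and $\frac13$.

\paragraph{Knapsack Auctions and Matching.}
Auctions for a knapsack with public sizes were studied by Aggarwal and Hartline~\cite{AH}. Dobzinski and Nisan~\cite{DN} obtained truthful multi-unit auctions by optimizing over a restricted range. Their method says nothing about the greedy rule, but it adapts to the present model, as we explain after the main proof. Displacement chains like those below are familiar from stable matching and its comparative statics \cite{GS,Crawford}. Our welfare argument is an instance of the standard dual fitting technique.

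\section{Preliminaries}\label{sec:prelim}

There are $n$ agents and $k$ positions. Agent $i$ has a private value $v_i$ and a public size $s_i>0$. The CTRs $a_1>\dots>a_k>0$ and the capacity $W>0$ are public. The pair $(i,j)$ has \emph{realized value} $v_ia_j$ and \emph{density} $v_ia_j/s_i$. An \emph{allocation} $x$ is a matching of agents to positions, and its size and welfare are
\[
|x|=\sum_{(i,j)\in x}s_i,\qquad \SW(x)=\sum_{(i,j)\in x}v_ia_j .
\]
It is \emph{feasible} if $|x|\le W$. We write $\OPT$ for the largest welfare of a feasible allocation.

When describing an allocation rule, we use $v_i$ for the bid of agent $i$ as well. As in \cite{BBCK}, agents with bid $0$ or size above $W$ are discarded at the start, and two orderings are fixed. The \emph{density ordering} lists the pairs by non-increasing density, with lexicographic tie-breaking. The \emph{value ordering} lists the agents by non-increasing bid, with ties going to the smaller size and then to the smaller index.

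\begin{definition}[Truthfulness and Monotonicity]
A deterministic mechanism is \emph{truthful} if bidding her value always maximizes an agent's realized value minus her payment. A lottery over such mechanisms is \emph{universally truthful}. For fixed bids of the others, let $\alpha_i(b)$ be the CTR that agent $i$ receives by bidding $b$, with $\alpha_i(b)=0$ if she is unassigned. The allocation rule is \emph{monotone} if every such function $\alpha_i$ is non-decreasing.
\end{definition}

Myerson's lemma \cite{Myerson} states that a monotone rule, with the payments $b\,\alpha_i(b)-\int_0^b\alpha_i(z)\,dz$, is truthful and individually rational.

\section{A Monotone Mechanism}\label{sec:mono}

The greedy rule repeats one operation. To \emph{insert} a pair $(g,j)$, we first declare agent $g$ \emph{eligible} for position $j$. If $g$ is already assigned, or if $j$ has an occupant who precedes $g$ in the value ordering, the allocation does not change. Otherwise $g$ takes position $j$ and displaces its occupant, if any. An agent displaced from position $q$ is \emph{evicted} unless she is eligible for $q+1$. In that case she takes $q+1$ and displaces its occupant, if any, in turn.

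\begin{alg}[{\cite[Mechanism~3]{BBCK}}]\label{alg:greedy}
Begin with the empty allocation and with no agent eligible. Insert the pairs in the density ordering. At the first insertion that would make the allocation infeasible, stop without performing it.
\textbf{Output}: The last allocation reached.
\end{alg}

\paragraph{The allocation of a set of pairs.}
We first describe the allocation without reference to the order of the insertions.

\begin{definition}\label{def:x}
Given a set $P$ of pairs, call $g$ \emph{eligible} for $j$ if $(g,j)\in P$. In the allocation $x(P)$, positions $1,\dots,k$ choose in turn. The \emph{candidates} for a position are its eligible agents who are still free. It takes the first candidate in the value ordering, and stays empty if it has none.

The set $P$ is \emph{closed} if eligibility for a position implies eligibility for all earlier positions. A closed set $P$ is a \emph{threshold set} if $v_h/s_h\ge v_g/s_g$ whenever $(h,j)\in P$ and $(g,j)\notin P$.
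\end{definition}

Every prefix of the density ordering is a threshold set. Note that Definition~\ref{def:x} and the next two lemmas involve neither the CTRs nor the capacity.

\begin{lemma}\label{lem:insert}
If $(g,j)\notin P$, and both $P$ and $Q=P\cup\{(g,j)\}$ are closed, then inserting $(g,j)$ turns $x(P)$ into $x(Q)$.
\end{lemma}

\begin{proof}
Since $P$ is closed, $g$ is eligible for no position after $j$. The positions before $j$ choose alike under $P$ and $Q$. If one of them takes $g$, or if the occupant of $j$ in $x(P)$ precedes $g$, then the remaining positions also choose alike, and $x(Q)=x(P)$.

Otherwise $j$ takes $g$ under $Q$. Let $h_q$ be the occupant of $q$ in $x(P)$, if any. The following holds for $q=j$: after position $q$ has chosen, the free agents other than $g$ are the same under $P$ and $Q$, except that $h_q$ is still free under $Q$. If $h_q$ does not exist or is not eligible for $q+1$, all later positions choose alike. Otherwise $q+1$ takes $h_q$, because each of its other candidates was a candidate for $q$ under $P$ and lost to $h_q$. The statement then holds for $q+1$, and we continue. These are exactly the moves of the insertion.
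\end{proof}

\begin{lemma}\label{lem:size}
If $P$ is a threshold set and $Q\supseteq P$ is closed, then $|x(P)|\le|x(Q)|$.
\end{lemma}

\begin{proof}
Insert the pairs $(g,j)$ of $Q\setminus P$ by increasing $j$, and for each $j$ by non-increasing $v_g/s_g$. All intermediate sets are closed, so Lemma~\ref{lem:insert} applies. It suffices to show that if inserting $(g,j)$ evicts an agent $f$, then $s_f\le s_g$.

Agent $f$ held position $j$ or a later one. She is therefore a candidate for $j$ when $j$ takes $g$, and so $v_f\le v_g$. Moreover, $(f,j)$ belongs to $P$ or was inserted before $(g,j)$, and so $v_f/s_f\ge v_g/s_g$. The two inequalities give $s_f\le s_g$.
\end{proof}

By Lemma~\ref{lem:insert}, Mechanism~\ref{alg:greedy} holds $x(P)$ after inserting a prefix $P$ of the density ordering. By Lemma~\ref{lem:size}, it outputs $x(P)$ for the \emph{longest} prefix $P$ such that $x(P)$ is feasible.

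\paragraph{Deleting an agent and a position.}
Fix an agent $i$, the bids of the others, and two bids $0<v_i<v_i'$. To put the two runs on a common clock, take the pairs of the other agents and two copies of each pair of $i$, one for each bid. Sort them all by non-increasing density, breaking ties lexicographically. From the first $t$ entries, form $P_t$ by dropping the copies for $v_i'$, and form $P_t'$ by dropping the copies for $v_i$.

As $t$ grows, $P_t$ and $P_t'$ pass through all prefixes of the two density orderings, gaining at most one pair per step. They agree outside the pairs of $i$, and $P_t\subseteq P_t'$. Write $x_t$ for $x(P_t)$ under the bid $v_i$, and $x_t'$ for $x(P_t')$ under the bid $v_i'$.

Let $P_t^p$ be obtained from $P_t$ by deleting agent $i$ and position $p$, and numbering the remaining positions $1,\dots,k-1$ in order. Define
\[
F(t,p)=s_i+|x(P_t^p)| .
\]

\begin{lemma}\label{lem:F}
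The function $F$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item It is non-decreasing in $t$ and in $p$.
\item Let $Q$ agree with $P_t$ outside the pairs of $i$. If, under either bid, $x(Q)$ assigns $i$ to position $p$, then $|x(Q)|=F(t,p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each $P_t^p$ is a threshold set for the remaining agents and positions, and $P_t^p\subseteq P_{t+1}^p$. We also have $P_t^p\subseteq P_t^{p+1}$. Indeed, these sets differ only at their $p$-th position, which is the original position $p+1$ in the former and the original position $p$ in the latter, and $P_t$ is closed. Now apply Lemma~\ref{lem:size}.

(b) The positions before $p$ do not take $i$, and those after $p$ cannot take her. Hence deleting both $i$ and $p$ changes none of their choices.
\end{proof}

\begin{theorem}\label{thm:mono}
The allocation rule of Mechanism~\ref{alg:greedy} is monotone.
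\end{theorem}

\begin{proof}
A zero bid wins nothing, so it suffices to compare the bids $v_i$ and $v_i'$ above. The outputs are $x_T$ and $x'_{T'}$, where $T$ and $T'$ are the largest indices for which these allocations are feasible. Suppose that $i$ holds position $r$ in $x_T$. We show that she holds a position at most $r$ in $x'_{T'}$.

\emph{Step 1: equal times.} Raising the bid only adds pairs of $i$ and advances her in the value ordering. Hence the positions choose alike in $x_t$ and $x_t'$ until one of them takes $i$ in $x_t'$. It follows that $i$ holds some position $p\le r$ in $x_T'$, and that $x_t=x_t'$ whenever $i$ is unassigned in $x_t'$.

\emph{Step 2: the second run lasts at least as long.} By Lemma~\ref{lem:F},
\[
|x_T'|=F(T,p)\le F(T,r)=|x_T|\le W .
\]
Thus $T'\ge T$, and if $T'=T$ we are done.

\emph{Step 3: a longer run does no harm.} Let $T'>T$. Then $x'_{T'}$ is feasible and $x_{T'}$ is not, so by Step~1 agent $i$ holds some position $r'$ in $x'_{T'}$. Suppose that $r'>r$, so that in particular $r<k$.

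Let $R$ consist of all $k$ pairs of $i$, and consider the bid $v_i$. Inserting pairs of an assigned agent changes nothing, so $x(P_T\cup R)=x_T$ by Lemma~\ref{lem:insert}. At most one more insertion produces $x(P_{T+1}\cup R)$. It moves $i$ down by at most one position, and it does not evict her, since she is eligible for $r+1$. So she holds a position $q\le r+1\le r'$ in $x(P_{T+1}\cup R)$. Lemmas~\ref{lem:size} and~\ref{lem:F} now give
\[
W<|x_{T+1}|\le|x(P_{T+1}\cup R)|=F(T+1,q)\le F(T',r')=|x'_{T'}|\le W,
\]
a contradiction.
\end{proof}

\section{A Universally Truthful Mechanism and Its Exact Ratio}\label{sec:apx}

Let $G(v_{\max})$ be the rule that gives position $1$ to the first agent in the value ordering and serves nobody else. Its welfare is $V=a_1\max_i v_i$. It is monotone, since the first agent stays first when she raises her bid.

\begin{alg}\label{alg:mix}
Fix $\rho\in[\frac23,1)$. Run Mechanism~\ref{alg:greedy} with probability $\rho$ and $G(v_{\max})$ with probability $1-\rho$.
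\textbf{Output}: The allocation of the chosen rule, with its Myerson payments.
\end{alg}

For $\rho=\frac34$ this is Mechanism~4 of \cite{BBCK}.

\begin{lemma}\label{lem:welfare}
The output $x$ of Mechanism~\ref{alg:greedy} satisfies $\OPT\le 2\,\SW(x)+V$.
\end{lemma}

\begin{proof}
Let $P$ be the set of inserted pairs, so that $x=x(P)$. Let $\lambda$ be the density of the pair at which the mechanism stops, and let $\lambda=0$ if it inserts every pair. Pairs in $P$ have density at least $\lambda$, and all other pairs have density at most $\lambda$. Moreover,
\begin{equation}\label{eq:slack}
\lambda\,(W-|x|)\le V .
\end{equation}
This is trivial if $\lambda=0$. Otherwise the rejected insertion would add a single agent $e$, so $W-|x|<s_e$, and $\lambda s_e\le V$ because $\lambda s_e$ is the realized value of the rejected pair.

For $(g,q)\in x$, put $y_q=v_ga_q$ and $u_g=v_ga_q-\lambda s_g\ge0$. Put $y_q=0$ for empty positions and $u_g=0$ for unassigned agents. Then every pair $(g,j)$ satisfies
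\begin{equation}\label{eq:dual}
v_ga_j\le\lambda s_g+u_g+y_j .
\end{equation}
Indeed, if $(g,j)\notin P$, then $v_ga_j\le\lambda s_g$. If $g$ holds a position before $j$, then $v_ga_j\le\lambda s_g+u_g$. Otherwise $g$ is a candidate for $j$, and $v_ga_j\le y_j$. Summing \eqref{eq:dual} over an optimal allocation and using \eqref{eq:slack}, we get
\[
\OPT\le\lambda W+\sum_g u_g+\sum_j y_j=\lambda\,(W-|x|)+2\,\SW(x)\le V+2\,\SW(x).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Consider position auctions with a capacity constraint, public sizes and public CTRs $a_1>\dots>a_k>0$. For every $\rho\in[\frac23,1)$, Mechanism~\ref{alg:mix} is universally truthful, runs in polynomial time, and has expected welfare at least $(1-\rho)\,\OPT$. The approximation ratio $1/(1-\rho)$ is tight for this mechanism. In particular, the ratio is exactly $4$ for $\rho=\frac34$ and exactly $3$ for $\rho=\frac23$.
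\end{theorem}

\begin{proof}
Both rules in the lottery are monotone, so Myerson's lemma gives universal truthfulness. Mechanism~\ref{alg:greedy} sorts $nk$ pairs and moves at most $k$ agents per insertion. The payments also take polynomial time, because $\alpha_i$ can change only at the $O(nk^2)$ bids where the value or a density of $i$ ties with that of another agent.

Since $\rho\ge2(1-\rho)$, Lemma~\ref{lem:welfare} shows that the expected welfare is
\[
\rho\,\SW(x)+(1-\rho)V\ge(1-\rho)\bigl(2\,\SW(x)+V\bigr)\ge(1-\rho)\,\OPT .
\]

For tightness we use the instance of \cite{BBCK}. Let $k=2$, $W=1$ and $0<\epsilon<a_2/a_1$, and take two agents with $(v_1,s_1)=(\epsilon,\epsilon^2)$ and $(v_2,s_2)=(1,1)$. They do not fit together, so $\OPT=V=a_1$. Both pairs of agent $1$ are inserted first, and she takes position $1$. Inserting $(2,1)$ would move her to position $2$ and exceed the capacity, so Mechanism~\ref{alg:greedy} stops with welfare $\epsilon a_1$. The expected welfare is $(1-\rho+\rho\epsilon)\,\OPT$, and we let $\epsilon\to0$.
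\end{proof}

\paragraph{On the choice of mechanism.}
Theorem~\ref{thm:main} concerns one particular rule. As an aside, if any truthful rule will do, then the construction of Dobzinski and Nisan \cite[Section~3.1]{DN} adapts to the same model. For every fixed integer $m\ge1$, it gives a deterministic polynomial-time mechanism with ratio at most $1+1/m$.

For each set $C$ of at most $m$ agents with $W_C=W-\sum_{g\in C}s_g\ge0$, admit every allocation whose winners are $C$ and a further set $D$ with $\sum_{g\in D}\lceil k^2s_g/W_C\rceil\le k^2$, where $D=\emptyset$ if $W_C=0$. This family is feasible and does not depend on the bids, so choosing its best member and charging VCG payments is truthful \cite[Proposition~2.3]{DN}. Any set of winners is best placed in the top positions in order of value. Hence, for each $C$, the best member is found by a dynamic program that scans the agents by value and records the number of positions filled and the rounded size used.

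An optimal allocation with at most $m$ winners is itself admitted. Otherwise, let $C$ be its $m$ winners of largest realized value, and delete an agent of largest size among the other winners. This loses at most $\OPT/(m+1)$. The remaining set $D$ has size at most $(1-1/k)W_C$, so its rounded size is at most $(k^2-k)+k$, and the resulting allocation is admitted.

\section{Conclusions}\label{sec:conclusion}

The greedy rule of Batziou et al.\ is monotone because moving a winner down the page frees a better position for the others, which cannot reduce the space they use. Lemma~\ref{lem:size} yields this fact, and it also yields the growth of the allocation over time. Both uses depend on all agents ranking the positions in the same way, so the argument does not cover arbitrary ad-dependent CTRs. It would be interesting to find a greedy rule for that setting which admits a similar comparison.

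\end{document}
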